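# On the Number of Newton Steps Needed for Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order unlearning method of Doikov and Koloskova approximates an ideal output: a Gaussian vector centered at the exact minimizer on the retained data. We ask whether this output can be produced exactly, with a number of data passes that is bounded on every run. We prove that it can, for quasi-self-concordant losses and uniformly convex regularizers, although the minimizer itself is never found. In the strongly convex case, from a close enough warm start in dimension $d$, the optimal number of second-order oracle calls lies between $\log_2 d$ and $\lceil\log_2 d\rceil+5$. If the noise is placed in the objective, two calls suffice. In contrast, exact unlearning by first-order methods has the same worst-case complexity as retraining to high accuracy, even for ridge regression and an arbitrarily good warm start.

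## 1. Introduction

### 1.1. Exact Unlearning and Optimization

Let $x_F^\star\in\mathbb R^d$ minimize a regularized empirical risk, and let $x_f^\star$ be the minimizer after some data have been removed. An unlearning algorithm receives $x_F^\star$ and the removed data, makes passes over the retained data, and returns a random model $y$. Denote by $y^\star$ its output when it starts from $x_f^\star$ with nothing to remove. The algorithm is *$(q,\delta)$-unlearning* if, for all measurable $\Omega$,

$$
\mathbb P(y\in \Omega)\le e^q\,\mathbb P(y^\star\in \Omega)+\delta,\qquad
\mathbb P(y^\star\in \Omega)\le e^q\,\mathbb P(y\in \Omega)+\delta. \tag{1}
$$

It is *exact* if $q=\delta=0$. Following Doikov and Koloskova (2026), we also require

$$
\mathbb E\|y-x_f^\star\|\le\epsilon. \tag{2}
$$

Their method takes regularized Newton steps from $x_F^\star$ and adds anisotropic noise, so its ideal output is

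$$
y^\star\sim\mathcal N(x_f^\star,\sigma^2B^{-1}). \tag{3}
$$

The noise hides the remaining optimization error, and the number of steps tends to infinity as $q\to0$ or $\delta\to0$. This looks unavoidable, because Newton's method does not terminate on a non-quadratic loss. We ask:

> *Can the ideal output (3) be sampled exactly with a bounded number of Newton steps? If so, how many are needed?*

Other Newton-type unlearning methods also give approximate certificates on non-quadratic losses (Guo et al., 2020; Sekhari et al., 2021; Kuang and Xia, 2026; Shang et al., 2026). Regehr et al. (2026) obtain near-optimal statistical rates with $\delta=0$ by solving the retained problem from scratch. The standard exact methods modify training, store intermediate states, and redo the affected computations (Ginart et al., 2019; Bourtoule et al., 2021; Ullah et al., 2021).

We insist on a bound that holds *on every run*. With an unbounded random number of steps, exactness is easy: iterate until the cell of a randomly shifted grid containing $x_f^\star$ is identified. Likewise, random truncation gives unbiased estimators of roots and minimizers at an unbounded random cost (McLeish, 2011; Rhee and Glynn, 2015; Blanchet et al., 2019). An exact sample from (3) is, in particular, such an estimator.

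### 1.2. Contributions

- We show that near the solution, **one additional Hessian evaluation makes Newton unlearning exact** (Theorem 3.2). The output exactly minimizes the retained objective with a uniformly distributed linear perturbation. The regularizer may be non-differentiable.

- We **sample the Gaussian (3) exactly** with $O(\log d)$ further Newton steps (Theorem 3.3). To our knowledge, these are the first exact certificates at bounded cost for warm-started Newton unlearning of logistic and exponential regression.

- We prove that **$\log_2 d$ calls are necessary** for (3), and for every other additive noise (Theorem 4.1). This matches our algorithm up to an additive constant.

- We prove a **first-order lower bound** for all $(q,\delta)$ (Theorem 4.3). At $q=\delta=0$ it does not depend on the quality of the warm start. The earlier bound of Van Waerebeke et al. (2025) concerns stochastic gradients without access to the removed data. Ours allows exact gradients, Hessian-vector products, and full knowledge of the removed data.

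For a strongly convex regularizer and a close enough warm start, the worst-case numbers of oracle calls are as follows.

| Required output | Second-order | First-order |
|---|---|---|
| Any exact certificate, with (2) | at most $2$ | same order as retraining, for small $\epsilon$ |
| The Gaussian (3) | $\log_2 d+O(1)$ | more than $d/2-1$ |

### 1.3. Notation

Given $B\succ0$, put $\|h\|=\langle Bh,h\rangle^{1/2}$ and $\|s\|_*=\langle s,B^{-1}s\rangle^{1/2}$. The regularizer $\psi$ is proper, closed, convex, and *uniformly convex* of degree $p\ge2$ with constant $\mu>0$. That is, for all choices of subgradients,

$$
\langle\psi'(x)-\psi'(y),x-y\rangle\ge\mu\|x-y\|^p. \tag{4}
$$

We write $\mathrm{TV}$ for total variation distance. The matrix $B$, the regularizer, and all noise parameters must not depend on the removed data.

## 2. Optimization Problem

We keep the setting of Doikov and Koloskova. The full loss is $F=(1-\gamma)f+\gamma u$ with $0\le\gamma<1$. Here $f$ and $u$ are the convex differentiable losses on the retained and removed data. The points $x_F^\star$ and $x_f^\star$ minimize $F+\psi$ and $f_\psi:=f+\psi$, respectively.

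Each iterate $x$ comes with a subgradient $f_\psi'(x)\in\partial f_\psi(x)$. Define

$$
g(x):=\|f_\psi'(x)\|_*,\qquad D(x):=\bigl(g(x)/\mu\bigr)^{\frac1{p-1}}.
$$

By (4), $\|x-x_f^\star\|\le D(x)$. At the trained model we take $\psi'(x_F^\star)=-\nabla F(x_F^\star)$. In terms of their prediction error $\pi(x)=\|\nabla u(x)+\psi'(x)\|_*$, the quality of the warm start is then

$$
D:=D(x_F^\star)=\Bigl[\frac{\gamma\,\pi(x_F^\star)}{(1-\gamma)\mu}\Bigr]^{\frac1{p-1}}.
$$

A *second-order oracle call* returns $f(x),\nabla f(x),\nabla^2f(x)$, and corresponds to one pass over the retained data. We work in exact real arithmetic. Operations that do not involve $f$, such as minimizing a quadratic plus $\psi$ or sampling an explicit density, are not counted.

### 2.1. Examples and Assumptions

Write $\|h\|_x^2=\langle\nabla^2f(x)h,h\rangle$. We use quasi-self-concordance (Bach, 2010; Doikov, 2025).

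**Assumption 2.1.** The function $f$ is convex and $C^3$, and for some $M>0$,

$$
|\nabla^3f(x)[h,h,v]|\le M\|h\|_x^2\,\|v\|\qquad\text{for all }x,h,v.
$$

If $p>2$, we also assume $\nabla^2f\succ0$.

**Example.** Let $f(x)=\frac1n\sum_i\ell(\langle a_i,x\rangle-b_i)$ and $B=\sum_ia_ia_i^\top\succ0$. The assumption holds with $M=1$ for the logistic and exponential losses, and with any $M>0$ for the quadratic loss.

## 3. Algorithm

Assumption 2.1 is in force throughout this section.

### 3.1. Newton Method with Gradient Regularization

We use the same step as Doikov and Koloskova. With $H=\nabla^2f(x)+Mg(x)B$, set

$$
\begin{aligned}
x^+&=\arg\min_y\Bigl[\langle\nabla f(x),y\rangle+\tfrac12\langle H(y-x),y-x\rangle+\psi(y)\Bigr],\\
f_\psi'(x^+)&=\nabla f(x^+)-\nabla f(x)-H(x^+-x).
\end{aligned}\tag{5}
$$

Put $K(\varepsilon):=0$ if $D\le\varepsilon$, and otherwise

$$
K(\varepsilon):=\lceil5pMD\rceil+\Bigl\lceil p\ln\log_2\frac1{M\varepsilon}\Bigr\rceil .
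$$

**Lemma 3.1.** *Every step (5) satisfies*

$$
\tfrac32MD(x^+)\le\bigl(\tfrac32MD(x)\bigr)^{\frac p{p-1}}. \tag{6}
$$

*For $0<\varepsilon\le\frac1{2M}$, taking $K(\varepsilon)$ steps from $x_F^\star$ gives a point $x$ with $D(x)\le\varepsilon$.*

This lemma combines their global analysis with the usual local superlinear estimate (cf. Doikov, 2025). Their Theorem 3.2 displays the exponent $1/p$ in the leading term. Its proof gives $1/(p-1)$, which is the exponent in $D$.

### 3.2. Exact Objective Perturbation

Define the tilted minimizer

$$
X(\xi):=\arg\min_y\bigl[f_\psi(y)-\langle\xi,y\rangle\bigr].
$$

Given $\varepsilon>0$, put $\tau=\mu\varepsilon^{p-1}$. Let $P_\varepsilon$ be the law of $X(\xi)$ for $\xi$ uniform in the ball $\{\|\xi\|_*\le\tau\}$. This law depends only on the retained data. By (4), it is supported within distance $\varepsilon$ of $x_f^\star$.

We cannot evaluate $X$ at a prescribed $\xi$. We can, however, minimize a tilted *model* at a point $x$ and then find out which tilted problem we have solved. Define

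$$
\begin{aligned}
Y(\eta)&:=\arg\min_y\Bigl[\langle\nabla f(x)-\eta,y\rangle+\tfrac12\|y-x\|_x^2+\psi(y)\Bigr],\\
\operatorname{res}(y)&:=\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x),\\
\Xi(\eta)&:=\eta+\operatorname{res}(Y(\eta)).
\end{aligned}
$$

Then $Y(\eta)=X(\Xi(\eta))$. To make $\Xi(\eta)$ uniform, we need $\eta$ to have density proportional to

$$
w(\eta):=\mathbf 1\{\|\Xi(\eta)\|_*\le\tau\}\,J(\eta),\qquad
J(\eta):=\det\Bigl(I+\bigl[\nabla^2f(Y(\eta))-\nabla^2f(x)\bigr]Y'(\eta)\Bigr).
$$

The derivative $Y'$ exists almost everywhere and is determined by the model. Hence one oracle call gives $w(\eta)$. For example, if $\psi=\frac\mu2\|\cdot\|^2$, then

$$
J(\eta)=\frac{\det(\nabla^2f(Y(\eta))+\mu B)}{\det(\nabla^2f(x)+\mu B)}.
$$

Two facts let us sample from $w$ without a rejection loop. Its integral is *known*, being the volume of the ball. Also, quasi-self-concordance keeps $J$ close to one, regardless of conditioning.

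Let $\alpha=\frac1{8d}$, and define a core and a shell:

$$
C=\{\|\eta\|_*\le(1-\alpha)\tau\},\qquad S=\{(1-\alpha)\tau<\|\eta\|_*\le(1+\alpha)\tau\}.
$$

Their volumes relative to the ball of radius $\tau$ are $v_C=(1-\alpha)^d$ and $v_S=(1+\alpha)^d-(1-\alpha)^d$.

> **Algorithm 1: $\mathrm{Tilt}(x,\varepsilon)$**
>
> **Init:** a point $x$ at which the oracle has been called.
> 1. Choose $C$ or $S$ by a fair coin, and draw $\eta$ uniformly from the chosen set.
> 2. Call the oracle at $Y(\eta)$ and compute $w(\eta)$.
> 3. Keep $\eta$ with probability $2v_C\,(w(\eta)-\frac34)$ if $\eta\in C$, and $2v_S\,w(\eta)$ if $\eta\in S$. Otherwise replace $\eta$ by a fresh uniform point of $C$.
> 4. **Return** $Y(\eta)$.

**Theorem 3.2.** *Let $D(x)\le\varepsilon\le\frac1{24dM}$. For the final value of $\eta$ in Algorithm 1, the vector $\Xi(\eta)$ is exactly uniform in $\{\|\xi\|_*\le\tau\}$. The output has law $P_\varepsilon$.*

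*Consequently, for $\varepsilon=\min\{\epsilon,\frac1{24dM}\}$, taking $K(\varepsilon)$ Newton steps and then running Algorithm 1 is exact unlearning. It uses $K(\varepsilon)+2$ oracle calls, and $\|y-x_f^\star\|\le\epsilon$ with probability one.*

The Jacobian formula is familiar from objective perturbation (Chaudhuri et al., 2011) and randomize-then-optimize sampling (Bardsley et al., 2014). Guo et al. (2020) absorb the Newton residual into the perturbation and pay for it in $(q,\delta)$. Step 3 removes this cost by the acceptance-complement method of Kronmal and Peterson (1981).

Note that the law of the output does not depend on $x$. The initial model may therefore be inexact, and the method can be restarted from its own output after adaptively chosen deletions.

### 3.3. Exact Gaussian Mechanism

As $\varepsilon\to0$, the laws $P_\varepsilon$ converge to the point mass at $x_f^\star$. We use this to write (3) as a mixture over levels $j\ge0$, where level $j$ needs accuracy of order $2^{-j}$. Let $\phi(\|v\|)$ be the density of $\mathcal N(0,\sigma^2B^{-1})$, and put

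$$
\varepsilon_0=\min\Bigl\{\frac{\sigma}{6\sqrt d},\frac1{24dM}\Bigr\},\quad
\varepsilon_j=2^{-j}\varepsilon_0,\quad
\phi_j(v)=\phi(\|v\|+3\varepsilon_j),\quad
m_j=\int\phi_j .
$$

Set $\phi_{-1}=0$ and $m_{-1}=0$. The masses $m_j$ increase strictly to $1$.

If the level were drawn independently, the number of Newton steps needed to serve it would be unbounded. Instead, we let *the error of a random starting point select the level*. The tilt $\xi$ produced by Algorithm 1 is exactly uniform, so $t=(\|\xi\|_*/\tau)^d$ is exactly uniform on $[0,1]$. For $p=2$, the corresponding point has error at most $\varepsilon_0t^{1/d}$. Squaring the error $\lceil\log_2d\rceil$ times reduces it to $\varepsilon_0t$. Thus a rare level is selected only on runs that are already accurate enough for it. In general we take

$$
T:=\bigl\lceil\log_{p/(p-1)}\bigl((p-1)d\bigr)\bigr\rceil .
$$

> **Algorithm 2: Exact Second-Order Gaussian Unlearning**
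>
> **Init:** $x_F^\star$ and $\sigma>0$.
> 1. Take $K(\varepsilon_0)$ steps (5) from $x_F^\star$, obtaining $x$.
> 2. Draw $z_0=\mathrm{Tilt}(x,\varepsilon_0)$. Call the oracle at $z_0$ and set $f_\psi'(z_0):=\Xi(\eta)$, using the final $\eta$.
> 3. Put $t=\bigl(g(z_0)/(\mu\varepsilon_0^{p-1})\bigr)^d$, and find $j\ge0$ with $1-m_j<t\le1-m_{j-1}$.
> 4. Take $T$ steps (5) from $z_0$, obtaining $z_T$.
> 5. Draw $y_j=\mathrm{Tilt}(z_T,\varepsilon_j)$ and, if $j\ge1$, $y_{j-1}=\mathrm{Tilt}(z_T,\varepsilon_{j-1})$.
> 6. **Return** a sample from the density
> $$y\mapsto\frac{\phi_j(y-y_j)-\phi_{j-1}(y-y_{j-1})}{m_j-m_{j-1}}.$$

**Theorem 3.3.** *For every $\sigma>0$, the output of Algorithm 2 has law exactly $\mathcal N(x_f^\star,\sigma^2B^{-1})$. The algorithm makes at most $K(\varepsilon_0)+T+5$ oracle calls.*

**Corollary 3.4.** *With $\sigma=\epsilon/\sqrt d$, Algorithm 2 satisfies (2) and satisfies (1) with $q=\delta=0$. For fixed $p$, every run uses*

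$$
O\Bigl(MD+\log(2d)+\log\log\bigl(4+\tfrac1{M\epsilon}\bigr)\Bigr)
$$

*passes over the retained data. Moreover, $\mathbb E\,y=x_f^\star$.*

Telescoping over a random level comes from the debiasing methods cited in Section 1.1. Increasing lower envelopes are also standard in exact simulation (e.g., Nacu and Peres, 2005). The new ingredient is the coupling between the level and the optimization error, which bounds the cost.

## 4. Lower Bounds

In this section, $B=I$ and $\psi=\frac\mu2\|\cdot\|^2$. An algorithm knows $x_F^\star$, $u$, $\gamma$, $\psi$ and the parameters of the problem class. It has no other stored information and accesses $f$ only through the oracle. It may be adaptive and randomized. It has *budget $K$* if it makes at most $K$ calls with probability one.

### 4.1. Second-Order Methods

**Theorem 4.1.** *Fix $M,\mu,r>0$ and a probability law $\nu$ on $\mathbb R^d$. Suppose that an algorithm with budget $K$ achieves $y-x_f^\star\sim\nu$ on every instance satisfying Assumption 2.1 and $D\le r$. Then*

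$$
K\ge\log_2d.
$$

*This holds even if each call returns derivatives of all orders.*

**Corollary 4.2.** *For $0<r\le\varepsilon_0$, the smallest second-order budget for sampling (3) on this class lies in $[\log_2d,\ \lceil\log_2d\rceil+5]$.*

On the same class, Theorem 3.2 samples $P_{\varepsilon_0}$ with two calls. Hence the logarithm is the price of adding the noise to the output. The hard instances are general quasi-self-concordant functions, and we do not claim this lower bound for the logistic loss alone.

### 4.2. First-Order Methods

Now let a call return either a value and a gradient, or a Hessian-vector product. Fix $\kappa\ge32$ and $0<r\le R$. Let $\mathcal Q$ be the class of ridge regression instances with one removed point and

$$
\nabla^2f\preceq\kappa\mu I,\qquad\|x_f^\star\|\le R,\qquad D\le r.
$$

**Theorem 4.3.** *If a first-order algorithm with budget $K$ satisfies (1) and (2) on $\mathcal Q$, for some $q,\delta\ge0$, then*

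$$
K+1\ge\min\Bigl\{\frac d2,\ \frac{\sqrt\kappa}{18}\ln\frac{\Lambda}{128\,\kappa^{3/2}}\Bigr\},
\qquad\text{where}\quad
\frac1\Lambda=\frac\epsilon R+\frac{(q+\delta)\epsilon}r. \tag{7}
$$

*If instead $y-x_f^\star$ has the same law on all instances of $\mathcal Q$, then $K+1>d/2$.*

For exact unlearning, $\Lambda=R/\epsilon$ for every $r>0$. Retraining from the origin takes $O(\sqrt\kappa\ln(R/\epsilon))$ Chebyshev iterations, and $d+1$ gradients determine the minimizer of a quadratic. Therefore, when $R/\epsilon\ge2^{14}\kappa^3$, the optimal value of $K+1$ is

$$
\Theta\bigl(\min\{d,\ \sqrt\kappa\ln(R/\epsilon)\}\bigr),
$$

and this order is attained by discarding the trained model.

## A. Proofs

After a linear change of variables, we may assume $B=I$. Assumption 2.1 gives $\bigl|\frac{d}{ds}\|v\|_{x+sh}^2\bigr|\le M\|h\|\,\|v\|^2_{x+sh}$. Hence

$$
e^{-M\|h\|}\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq e^{M\|h\|}\nabla^2f(x). \tag{8}
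$$

Taylor's formula $\langle\operatorname{res}(x+h),v\rangle=\int_0^1(1-s)\nabla^3f(x+sh)[h,h,v]\,ds$ then yields

$$
\|\operatorname{res}(x+h)\|\le\tfrac M2e^{M\|h\|}\|h\|_x^2. \tag{9}
$$

### A.1. Proof of Lemma 3.1

Write $h=x^+-x$, $g=g(x)$ and $g^+=g(x^+)$. The optimality condition of (5), together with (4), gives

$$
\|h\|_x^2+Mg\|h\|^2+\mu\|h\|^p\le g\|h\|.
$$

Thus $\|h\|\le D(x)$ and $\|h\|_x^2\le g\|h\|(1-M\|h\|)$. Since $e^s(1-s)\le1$, inequality (9) implies

$$
\|f_\psi'(x^+)+Mgh\|=\|\operatorname{res}(x^+)\|\le\tfrac12Mg\|h\|. \tag{10}
$$

Therefore $g^+\le\frac32MD(x)\,g$, which is (6).

For $g>0$, squaring (10) and using convexity gives

$$
f_\psi(x)-f_\psi(x^+)\ge-\langle f_\psi'(x^+),h\rangle\ge\frac{(g^+)^2}{2Mg}.
$$

Let $x_k$ be the iterates, $g_k=g(x_k)$, and $\Gamma_k=f_\psi(x_k)-f_\psi(x_f^\star)$. Convexity gives $\Gamma_k\le\mu D(x_k)^p$, that is, $g_k\ge\mu^{1/p}\Gamma_k^{(p-1)/p}$.

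Suppose that $MD(x_K)>\frac13$. Then $g_0,\dots,g_K>0$ by (6). For $k<K$, concavity of $s^{1/p}$ gives

$$
\Gamma_k^{1/p}-\Gamma_{k+1}^{1/p}\ge\frac{\mu^{1/p}}{2pM}\Bigl(\frac{g_{k+1}}{g_k}\Bigr)^2\ge\frac{\mu^{1/p}}{2pM}\Bigl(1+2\ln\frac{g_{k+1}}{g_k}\Bigr).
$$

Summing and using $\ln s\le s/e$, we get

$$
K\le2pMD+2(p-1)\ln(3MD)<5pMD.
$$

So $\frac32MD(x_k)\le\frac12$ at $k=\lceil5pMD\rceil$. By (6) and $\frac p{p-1}\ge e^{1/p}$, another $i$ steps reduce this quantity to at most $2^{-\exp(i/p)}$. This is at most $M\varepsilon$ once $i\ge p\ln\log_2\frac1{M\varepsilon}$. ∎

### A.2. Proof of Theorem 3.2

Put $G=\nabla^2f(x)$. By assumption, $g(x)\le\tau$.

**The map $\Xi$ is a locally Lipschitz bijection.** Comparing optimality conditions, we have

$$
y=Y(\eta)\iff\eta-\nabla f(x)-G(y-x)\in\partial\psi(y)\iff y=X(\eta+\operatorname{res}(y)).
$$

Hence $Y=X\circ\Xi$, and $\Xi$ has the inverse $\xi\mapsto\xi-\operatorname{res}(X(\xi))$. For $v=Y(\eta_1)-Y(\eta_2)$, condition (4) gives

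$$
\langle\eta_1-\eta_2,v\rangle\ge\langle Gv,v\rangle+\mu\|v\|^p. \tag{11}
$$

Since $G\succ0$ or $p=2$, the map $Y$ is Lipschitz. Therefore $\Xi$ is locally Lipschitz, and $\det\Xi'=J$ almost everywhere.

**The function $w$ vanishes outside $C\cup S$.** Let $\|\xi\|\le\tau$ and $h=X(\xi)-x$. By (4) and (8),

$$
e^{-M\|h\|}\|h\|_x^2+\mu\|h\|^p\le\langle\xi-f_\psi'(x),h\rangle\le2\tau\|h\|.
$$

Thus $\|h\|\le2\varepsilon$ and $\|h\|_x^2\le4e^{2M\varepsilon}\tau\varepsilon$. By (9),

$$
\|\operatorname{res}(x+h)\|\le2M\varepsilon\, e^{4M\varepsilon}\tau\le\frac{e^{1/6}}{12d}\,\tau\le\alpha\tau. \tag{12}
$$

So $\|\Xi^{-1}(\xi)\|\le(1+\alpha)\tau$.

**We have $w=J$ on $C$.** Let $h=Y(\eta)-x$. Since $x=Y(f_\psi'(x))$, inequality (11) gives

$$
\|h\|_x^2+\mu\|h\|^p\le(\|\eta\|+\tau)\|h\|.
$$

For $\eta\in C\cup S$, it follows that $\|h\|\le3\varepsilon$. For $\eta\in C$, it follows that $\|h\|\le2\varepsilon$ and $\|h\|_x^2\le4\tau\varepsilon$. In the latter case (12) holds again, so $\|\Xi(\eta)\|\le\tau$.

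**The Jacobian is close to one.** The map $Y$ is the gradient of the convex conjugate of the model. Thus $Y'$ is symmetric and positive semidefinite wherever it exists. Differentiating (11) gives $Y'GY'\preceq Y'$.

Put $Z=(Y')^{1/2}$. Then $ZGZ\preceq I$ on the range of $Z$, and $ZGZ$ vanishes on its kernel. Hence $0\preceq ZGZ\preceq I$. Moreover,

$$
J(\eta)=\det\bigl(I+Z[\nabla^2f(Y(\eta))-G]Z\bigr).
$$

For $\eta\in C\cup S$, by (8), all eigenvalues of this matrix lie in $[e^{-3M\varepsilon},e^{3M\varepsilon}]$. Therefore, almost everywhere on $C\cup S$,

$$
0.88\le e^{-1/8}\le J\le e^{1/8}\le1.14.
$$

Also $v_C\le1$ and $v_S\le e^{1/8}-\frac78\le0.26$. So both probabilities in Step 3 belong to $[0,1]$.

**The law of the output.** Let $V$ be the volume of the ball of radius $\tau$. For a locally Lipschitz bijection $\Xi$ and a measurable $\varphi\ge0$, the area formula (Evans and Gariepy, 1992, §3.3) states that

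$$
\int\varphi(\Xi(\eta))\,|\det\Xi'(\eta)|\,d\eta=\int\varphi(\xi)\,d\xi .
$$

Hence $w/V$ is a probability density, and its image under $\Xi$ is uniform on the ball.

The proposals kept in Step 3 have sub-probability density $(w-\frac34\mathbf 1_C)/V$. Its mass is $1-\frac34v_C$. So the replacement occurs with probability $\frac34v_C$ and contributes the density $\frac34\mathbf 1_C/V$. The two parts add up to $w/V$, as required.

Finally, by Lemma 3.1, the runs from $x_F^\star$ and from $x_f^\star$ both have output law $P_\varepsilon$. The oracle is called at $K(\varepsilon)+1$ iterates and once in Algorithm 1. ∎

### A.3. Proof of Theorem 3.3

**The level.** Let $m(a)=\int\phi(\|v\|+a)\,dv$ for $a\ge0$, and let $\omega_d$ be the area of the unit sphere. For $\zeta\sim\mathcal N(0,\sigma^2I)$,

$$
-m'(a)=\omega_d\int_0^\infty|\phi'(s+a)|s^{d-1}ds\le\omega_d\int_0^\infty|\phi'(s)|s^{d-1}ds=\frac{\mathbb E\|\zeta\|}{\sigma^2}\le\frac{\sqrt d}\sigma.
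$$

Thus $1-m_j\le3\varepsilon_j\sqrt d/\sigma\le2^{-j-1}$ for $j\ge0$. By Theorem 3.2, $t$ is uniform on $[0,1]$. So level $j$ has probability $m_j-m_{j-1}$, and on this event $t\le1-m_{j-1}\le2^{-j}$.

**The accuracy.** Since $z_0=X(\Xi(\eta))$, the vector $\Xi(\eta)$ is indeed a subgradient of $f_\psi$ at $z_0$. We have $D(z_0)=\varepsilon_0t^{1/((p-1)d)}$. Let $b=(\frac p{p-1})^T\ge(p-1)d$. By (6),

$$
\tfrac32MD(z_T)\le\bigl(\tfrac32M\varepsilon_0\bigr)^b\,t^{\frac b{(p-1)d}}\le\tfrac32M\varepsilon_0\,t.
$$

Hence $D(z_T)\le\varepsilon_j$, and Theorem 3.2 applies to both calls in Step 5. Conditionally on everything before that step, $y_j\sim P_{\varepsilon_j}$ and $y_{j-1}\sim P_{\varepsilon_{j-1}}$.

**Step 6 is well defined.** For $j\ge1$, we have $\|y_j-y_{j-1}\|\le\varepsilon_j+\varepsilon_{j-1}=3\varepsilon_j$. So, for all $y$,

$$
\|y-y_j\|+3\varepsilon_j\le\|y-y_{j-1}\|+3\varepsilon_{j-1}.
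$$

Since $\phi$ decreases, the numerator in Step 6 is nonnegative. Its integral is $m_j-m_{j-1}$. The case $j=0$ is immediate.

**The law of the output.** Averaging over the level and over Step 5, the output has density

$$
\phi_0*P_{\varepsilon_0}+\sum_{j\ge1}\bigl(\phi_j*P_{\varepsilon_j}-\phi_{j-1}*P_{\varepsilon_{j-1}}\bigr)=\lim_{j\to\infty}\phi_j*P_{\varepsilon_j}=\phi(\|\cdot-x_f^\star\|).
$$

The limit holds pointwise, because $P_{\varepsilon_j}$ is supported within $\varepsilon_j$ of $x_f^\star$.

The oracle is called $K(\varepsilon_0)+1$ times in Step 1, at the $T+1$ points $z_0,\dots,z_T$, and once in each of at most three runs of Algorithm 1. ∎

Corollary 3.4 follows from $\mathbb E\|\zeta\|\le\sigma\sqrt d$ and the definitions of $K$ and $T$.

### A.4. Proof of Theorem 4.1

Both lower bounds use the following observation. For $\gamma\in(0,1)$, any point $x_0$ is the trained model $x_F^\star$ for a suitable removed data point. Indeed, the gradient of $F+\psi$ vanishes at $x_0$ if

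$$
u(x)=\tfrac12\bigl(\langle a,x-x_0\rangle+1\bigr)^2,\qquad a=-\mu x_0-\tfrac{1-\gamma}\gamma\nabla f_\psi(x_0). \tag{13}
$$

This loss reveals nothing beyond $x_0$ and $\nabla f_\psi(x_0)$.

**Hard instances.** Put $\varrho_j=4^{-j-1}r$. Fix a smooth function $\chi$ that is supported in the unit ball and equals $1$ on the ball of radius $\frac12$. Let $\beta>0$ be small, with $\beta\varrho_0\le\frac18$. Draw independent vectors $v_j$ uniformly from the balls of radius $\beta\varrho_j^2$, and define

$$
c_j=\sum_{i<j}v_i,\qquad
b_j(x)=\langle v_j,x-c_j\rangle\,\chi\Bigl(\frac{x-c_j}{\varrho_j}\Bigr),\qquad
f_l(x)=\frac\mu2\|x\|^2-2\mu\sum_{j<l}b_j(x).
$$

Let $Q_j$ be the closed ball with center $c_j$ and radius $\varrho_j$. Then $Q_{j+1}$ lies within distance $\frac38\varrho_j$ of $c_j$, where $b_j$ is affine with gradient $v_j$. This has three consequences.

1. The Hessians of the functions $b_j$ have disjoint supports. Also $\|\nabla^2b_j\|\le C_\chi\beta\varrho_0$ and $\|\nabla^3b_j\|\le C_\chi\beta$, where $C_\chi$ depends only on $\chi$. For small $\beta$, every $f_l$ therefore satisfies $\nabla^2f_l\succeq\frac\mu2I$ and $\|\nabla^3f_l\|\le\frac{M\mu}2$. So Assumption 2.1 holds.
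2. On $Q_l$, the gradient of $f_l+\psi$ is $2\mu(x-c_l)$. Hence its minimizer is $c_l$.
3. For $l\ge j$, we have $f_l=f_j$ outside $Q_j$.

Take $x_0=2\varrho_0e_1\notin Q_0$, with $u$ from (13) for a fixed $\gamma$. Then $D=4\varrho_0=r$, and the input $(x_0,u)$ is the same for all these instances.

**Each call roughly doubles the depth reached.** Run the algorithm on all the $f_j$ with the same random seed. Let $N_k$ be the smallest $j$ such that the first $k$ queries of the run on $f_j$ avoid $Q_j$, or $\infty$ if there is none. In particular, $N_0=0$.

On the event $\{N_k=j\}$, by property 3, the runs on all $f_l$ with $l\ge j$ receive the same first $k$ answers. They therefore make the same next query $z$. Both this event and $z$ are determined by the seed and $v_0,\dots,v_{j-1}$.

For $l>j$, the inequality $N_{k+1}>l$ forces $z\in Q_l$. Conditionally on all variables except $v_j$, the center $c_l$ is uniform in a ball of radius $\beta\varrho_j^2$. Taking $l=2j+i$ with $i\ge1$, we obtain

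$$
\mathbb P(N_{k+1}>2j+i\mid N_k=j)\le\Bigl(\frac{\varrho_{2j+i}}{\beta\varrho_j^2}\Bigr)^d=(\beta\varrho_0)^{-d}\,4^{-id}.
$$

So each $N_k$ is finite almost surely. For every $0<\lambda<d$, there is a finite $C_\lambda$ such that

$$
\mathbb E\,4^{\lambda N_{k+1}}\le C_\lambda\,\mathbb E\,4^{2\lambda N_k}. \tag{14}
$$

Suppose that $2^K<d$, and choose $\lambda>2$ with $2^{K-1}\lambda<d$. Applying (14) with exponents $\lambda,2\lambda,\dots,2^{K-1}\lambda$ gives $\mathbb E\,4^{\lambda N_K}<\infty$. Therefore

$$
\mathbb P(N_K>l)=O(4^{-\lambda l})=o(16^{-l}),\qquad l\to\infty. \tag{15}
$$

**Exactness requires more.** Let $\nu_h$ denote the translate of $\nu$ by $h$. If $N_K\le l$, the runs on $f_l$ and $f_{l+1}$ return the same output. Given the vectors $v_j$, their output laws are $\nu_{c_l}$ and $\nu_{c_l+v_l}$. Hence

$$
\mathbb P(N_K>l)\ge\mathbb E\,\mathrm{TV}(\nu,\nu_{v_l}).
$$

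Choose $R_0>0$ with $\nu(\{\|x\|\le R_0\})\ge\frac34$. For $h\ne0$ and $n=\lfloor2R_0/\|h\|\rfloor+1$, the triangle inequality gives

$$
\tfrac12\le\mathrm{TV}(\nu,\nu_{nh})\le n\,\mathrm{TV}(\nu,\nu_h).
$$

Thus $\mathrm{TV}(\nu,\nu_h)\ge\|h\|/(4R_0+2\|h\|)$. Since $\mathbb E\|v_l\|\ge\frac12\beta\varrho_l^2$, we get $\mathbb P(N_K>l)=\Omega(16^{-l})$. This contradicts (15). ∎

### A.5. Proof of Theorem 4.3

We use a parity argument for a Haar-random matrix $U\in O(k)$ with $k\ge2$. Part (a) of the next lemma is a standard conditioning argument; compare the hidden Haar theorem of Dereziński et al. (2026). Part (b) is a classical character computation.

**Lemma A.1.** *(a) The output of a randomized procedure that makes at most $k-1$ adaptive products with $U$ or $U^\top$ is independent of $\det U$.*

*(b) For $0<\rho<1$,*

$$
\mathbb E\bigl[\det U\cdot\langle e_1,(I-\rho U)^{-1}e_1\rangle\bigr]=\frac{(-1)^{k-1}\rho^k}{k(1-\rho^2)}.
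$$

*Proof.* (a) Fix the random seed. By induction, the answers so far determine $U$ on a subspace $L$, and conditionally on them $U:L^\perp\to(UL)^\perp$ is a Haar isometry. Indeed, a new product reveals the image or the preimage of at most one new unit vector. Conditioning on it leaves a Haar isometry between the orthogonal complements. After $k-1$ products we have $L^\perp\ne\{0\}$, so the determinant is still a fair sign.

(b) Let $\mathsf e_i$ and $\mathsf h_l$ be the elementary and complete symmetric polynomials in the eigenvalues of $U$. They are the characters of the exterior and symmetric powers. So $\mathbb E[\mathsf e_i\mathsf h_l]$ is the dimension of the space of $O(k)$-invariant differential $i$-forms whose coefficients are homogeneous polynomials of degree $l$.

Such a form is determined by its value at $e_1$. This value is fixed by the reflections in coordinates $2,\dots,k$. Hence it is zero for $i\ge2$, and a multiple of $dx_1$ for $i=1$. When $i=1$, invariance under $-I$ forces $l$ to be odd, and then $\|x\|^{l-1}\langle x,dx\rangle$ is such a form. Since $1/\det(I-\rho U)=\sum_l\rho^l\mathsf h_l$, we obtain

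$$
\mathbb E\frac{\mathsf e_1}{\det(I-\rho U)}=\frac\rho{1-\rho^2},\qquad
\mathbb E\frac{\mathsf e_i}{\det(I-\rho U)}=0\quad(i\ge2).
$$

Now use $\det U\cdot\mathsf e_i=\mathsf e_{k-i}$ and

$$
\operatorname{tr}(I-\rho U)^{-1}=\frac{\sum_{i=0}^{k-1}(k-i)(-\rho)^i\mathsf e_i}{\det(I-\rho U)}.
$$

After multiplying by $\det U$ and taking expectations, only $i=k-1$ contributes. By conjugation invariance, each diagonal entry accounts for $1/k$ of the result. ∎

**Hard instances.** Put $k=2K+2$. If $k>d$, both claims hold, so assume $k\le d$. Identify $\mathbb R^k$ with the first $k$ coordinates, and extend $U$ by zero on the others. Set $\rho=1-\sqrt{8/\kappa}\ge\frac12$ and $W=I-\rho U$. For $\theta\in\mathbb R^k$ with $\|\theta\|\le R$, define

$$
f_\psi(x)=C_0+\frac{\kappa\mu}8\|W(x-\theta)\|^2.
$$

Its Hessian lies between $2\mu I$ and $\kappa\mu I$, and $x_f^\star=\theta$. For a large fixed $C_0$, the function $f=f_\psi-\psi$ is a nonnegative quadratic. It is therefore a least-squares loss on $d+1$ points, which we choose as a function of $(U,\theta)$. We take $\gamma=\frac1{d+2}$.

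Define

$$
\beta=\frac{2r}\kappa,\qquad h=\beta W^{-1}e_1,\qquad A=\frac\beta{1-\rho}=\frac r{\sqrt{2\kappa}}.
$$

Then $\|h\|\le A\le R/8$, and Lemma A.1(b) gives

$$
|\mathbb E[h_1\det U]|\ge\frac{A\rho^k}{2k}. \tag{16}
$$

Consider two experiments, indexed by $s=\pm1$. Draw $x_0$ uniformly from the ball of radius $R/2$ in $\mathbb R^k$, independently of $U$. Put $\theta=x_0-sh$, and use (13) to make $x_F^\star=x_0$. Then

$$
W(x-\theta)=W(x-x_0)+s\beta e_1. \tag{17}
$$

In particular, $D=\frac\kappa4\beta\|W^\top e_1\|\le r$, so the instance belongs to $\mathcal Q$. Let $z_s=(y-\theta)_1$ be the error in the first coordinate.

**The algorithm cannot see the determinant.** By (17), the removed point can be formed with one product with $U^\top$. Each oracle call can be simulated with two products. The total is $2K+1=k-1$. By Lemma A.1(a), the variable $(y-x_0)_1=z_s-sh_1$ is independent of $\det U$.

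Let $\Pi_t$ be the projection onto $[-t,t]$, and put $\Phi_s=\Pi_{t+A}(z_s-sh_1)+sh_1$. It follows that

$$
\mathbb E[\Phi_s\det U]=s\,\mathbb E[h_1\det U]. \tag{18}
$$

The variable $\Phi_s$ is the projection of $z_s$ onto an interval that contains $[-t,t]$ and lies in $[-t-2A,t+2A]$. Therefore

$$
|\Phi_s-\Pi_t(z_s)|\le2A\,\mathbf 1\{|z_s|>t\}.
$$

Let $\Delta$ be an upper bound on the total variation distance between the conditional laws of $z_+$ and $z_-$ given $U$. Subtracting the two identities (18) and using (16), we obtain, for all $t>0$,

$$
\frac{A\rho^k}{2k}\le t\Delta+A\,\mathbb P(|z_+|>t)+A\,\mathbb P(|z_-|>t). \tag{19}
$$

If $y-x_f^\star$ has the same law on all instances, we may take $\Delta=0$. Letting $t\to\infty$ gives a contradiction, which proves the second claim.

**The certificate bounds $\Delta$.** Condition (1) implies $\mathrm{TV}(y,y^\star)\le1-e^{-q}+\delta\le q+\delta$. Given $(U,\theta)$, the two experiments have the same retained data. Their outputs are therefore within total variation $2(q+\delta)$.

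Given $U$, the two laws of $\theta$ are uniform on balls of radius $R/2$ whose centers are at most $2A$ apart. Their total variation distance is at most $\frac{2A}{R/2}\cdot\frac{V_{k-1}}{V_k}\le\frac{4A\sqrt k}R$, where $V_k$ is the volume of the unit ball in $\mathbb R^k$. Thus we may take

$$
\Delta=2(q+\delta)+\frac{4A\sqrt k}R.
$$

By (2) and Markov's inequality, the right side of (19) is at most $t\Delta+2A\epsilon/t$. Minimizing over $t$ and squaring gives

$$
\rho^{2k}\le\frac{32k^2\epsilon\Delta}A\le\frac{128\,k^2\max\{\sqrt\kappa,\sqrt k\}}\Lambda.
$$

Let $\bar k=k/\sqrt\kappa$. Since $\max\{\bar k^2,\bar k^{5/2}\}\le e^{\bar k}$, the right side is at most $128\kappa^{3/2}e^{\bar k}/\Lambda$. Since $\rho\ge e^{-4/\sqrt\kappa}$ for $\kappa\ge32$, the left side is at least $e^{-8\bar k}$. Hence

$$
9\bar k\ge\ln\frac\Lambda{128\kappa^{3/2}}.
$$

Substituting $k=2(K+1)$ gives (7). ∎
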